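# Magnification Laws for Shape-Constrained Competitive Sampling on Lattices in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Competitive sampling trains a topographic map by replacing one prototype at a time with an observation, provided no cell of a fixed triangulation is inverted. Lemmon argued heuristically that the resulting ensemble represents a general observation density. This paper examines that claim for periodic triangulations of the cube, with fixed boundary, in every dimension $m\ge2$. Suppose the density is bounded between positive constants, and the ratio of squared diameter to width of every cell is held below a cap that vanishes more slowly than the lattice spacing. Then the steady state has magnification exponent exactly one. For smooth densities, a slowly relaxed cap reaches this law at a random time after polynomially many observations. For Lipschitz densities, a stricter local ordering on the cubic lattice gives asymptotically equiprobable cells, asymptotically maximal mutual information, and distortion of optimal order. No rule estimates the density. Some restriction is necessary: for one planar lattice and one smooth positive density, the original algorithm keeps cells of macroscopic length and violates the law along a sequence of lattice sizes.*

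**Keywords**—Competitive learning, Topological ordering, Magnification law, Equiprobable partition.

## 1. INTRODUCTION

A topographic map represents an independent and identically distributed observation process by $N$ prototypes attached to the nodes of a lattice. Neighbouring nodes should carry neighbouring prototypes, and the prototypes should be spread in a known way relative to the observation density $p$. If their density tends to a multiple of $p^\alpha$, the map obeys a *magnification law* with exponent $\alpha$. Equiprobable cells, which maximize mutual information, correspond to $\alpha=1$. Least squared error in $m$ dimensions corresponds to $\alpha=m/(m+2)$ (Zador, 1982).

For Kohonen's (1982) algorithm on a one-dimensional chain, Ritter and Schulten (1986) derived $\alpha=2/3$. Several modifications change this exponent, for instance learning rates that depend on an estimate of $p$ (Bauer, Der, & Herrmann, 1996). Villmann and Claussen (2006) stress that these laws are confined to one dimension and to cases that factorize. The neural gas has laws in higher dimensions, but it has no lattice to keep in order. Linsker (1989) and Van Hulle (2000) developed rules aimed directly at information or equiprobability. We know of no published proof that a local rule keeps a lattice of dimension two or more ordered while obeying a magnification law for general densities.

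Lemmon (1994) proposed a different mechanism, competitive sampling (CS). The prototypes are the vertices of a triangulation, and an observation may replace a prototype whenever no cell is inverted. He showed that this gives a reversible chain for uniform observations. For nonuniform densities and recursively subdivided triangulations he outlined a change of variables, assuming that images of simplices are approximately simplices. He left three questions: whether distortion can be bounded while information is maximized, how many observations are needed, and which other topologies work.

This paper answers these questions for lattices on the cube, once cell shapes are constrained. The densities below are all bounded between positive constants.

1. Make Lemmon's assumption part of the acceptance test, through a cap on cell shapes that vanishes more slowly than the lattice spacing. Then the steady state has exponent exactly one, for every lattice topology in every dimension (Theorem 2).
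2. For Lipschitz $p$, a stricter local test on the cubic lattice makes the individual cells asymptotically equiprobable, with distortion of optimal order. A weighted acceptance step gives any other exponent $\alpha>0$ (Theorem 3).
3. For smooth $p$, a slowly relaxed cap gives the law with exponent one at a random time after polynomially many observations. No bound on the mixing time is needed (Theorem 4).
4. Without a cap the law is false for a certain planar lattice and smooth density (Theorem 5).

The main tool is Theorem 1: any $N$ points can be ordered on a given lattice in at most $K^N$ ways. In the plane this follows from the bound on the number of triangulations of a point set (Ajtai, Chvátal, Newborn, & Szemerédi, 1982; Sharir & Sheffer, 2011). In higher dimensions, Adiprasito and Benedetti (2020) bound the number of combinatorial types, which is a different count. Our proof combines the random-order entropy method of Radhakrishnan (1997) with random sampling in the manner of Clarkson and Shor (1989).

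The block arguments are of the kind used for lattice elasticity by Kotecký and Luckhaus (2014) and Cicalese, Gloria, and Ruf (2020), whose growth conditions exclude a hard orientation constraint. Theorem 4 builds on the use of locally stationary laws by Liu, Mohanty, Raghavendra, Rajaraman, and Wu (2024).

Section 2 defines the orderings and Section 3 the algorithm. Section 4 treats uniform observations. Section 5 proves the four results above, and Section 6 discusses their limits.

## 2. TOPOLOGICAL ORDERING

Let $\Omega=[0,1]^m$ with $m\ge2$. A *lattice topology* is a $\mathbb Z^m$-periodic triangulation of $\mathbb R^m$ that subdivides the grid of unit cubes. Let $\tau$ be its number of $m$-simplices per vertex. The basic example is the *cubic lattice*, in which each unit cube is cut into $m!$ simplices according to the order of the coordinates. For $m=2$ this is the usual six-neighbour grid.

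Scale the topology by $h=1/n$ and restrict it to $\Omega$. Its vertices $r_i$ are the *cortical positions*. There are $N\asymp n^m$ interior vertices and $M$ simplices, and $M/N\to\tau$.

An *ensemble* $x$ assigns a prototype $x_i\in\mathbb R^m$ to each interior vertex. Boundary prototypes stay at their cortical positions. The assignment $r_i\mapsto x_i$ extends affinely over each simplex. The images $S$ of the simplices are the *cells*, and $F_S$ is the corresponding derivative. The *regular* ensemble $r$ has $x_i=r_i$.

An ensemble is *ordered* if $\det F_S>0$ for every cell. By a degree argument the map is then a homeomorphism of $\Omega$ (Lipman, 2014), so the cells triangulate $\Omega$.

Write $|S|$, $d(S)$ and $w(S)$ for the volume, diameter and least altitude of a cell, and put

$$\kappa(S)=\frac{\max(d(S),h)^2}{w(S)}. \tag{1}$$

Let $\mathcal O(\theta)$ be the set of ordered ensembles with $\kappa(S)<\theta$ for all cells. Such cells have $d(S)<\theta$ and $w(S)>h^2/\theta$. The regular ensemble has $\kappa=O(h)$, and Lemmon's ordering is $\mathcal O(\infty)$. The following lemma shows that a small $\kappa$ expresses his assumption on images of simplices.

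**LEMMA 1.** *Move the vertices of a nondegenerate simplex $S\subset\Omega$, and let $B$ be the linear part of the affine map that does so.*

*(a) If $\|B\|,\|B^{-1}\|\le\Lambda$, then $w$ shrinks by at most a factor $\Lambda$, and $\kappa$ grows by at most a factor $\Lambda^3$.*

*(b) If no vertex moves further than $\varrho$, then $\|B-I\|\le(m+1)\varrho/w(S)$.*

*(c) If the vertices are moved by a $C^2$ map $\phi$ on $\Omega$ and $x_0$ is one of them, then $\|B-D\phi(x_0)\|\le m\|D^2\phi\|_\infty\,d(S)^2/w(S)$.*

*Proof.* Let $\lambda_j$ be the barycentric coordinates of $S$. The altitudes are $1/|\nabla\lambda_j|$, and the new gradients are $B^{-T}\nabla\lambda_j$. This gives (a). If the new vertices are $x_j'$, then $B=\sum_jx_j'\otimes\nabla\lambda_j$. This gives (b), and with Taylor's formula it gives (c). ■

Throughout, $c$ and $C$ are positive constants independent of $n$. In block arguments they are also independent of the block size $b$. Limits are taken as $n\to\infty$ with everything else fixed. We write

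$$\langle g\rangle=\frac1N\sum_ig(x_i),\qquad p_\alpha=\frac{p^\alpha}{\int p^\alpha}.$$

## 3. COMPETITIVE SAMPLING ALGORITHM

Fix an open set $\mathcal O$ of ordered ensembles that contains $r$, and a weight

$$W(x)=\prod_S(M|S|)^\beta .$$

Let $x^{i,y}$ denote $x$ with $x_i$ replaced by $y$. Observations with density $p$ arrive at the times of a Poisson clock of rate one. Each is processed as follows.

1. Find the cell containing the observation $y$.
2. Choose one of its $m+1$ vertices, $i$, uniformly at random.
3. If $i$ is interior and $x^{i,y}\in\mathcal O$, replace $x$ by $x^{i,y}$ with probability $\min(1,W(x^{i,y})/W(x))$. Otherwise discard $y$.

**REMARK 1.** For $\beta=0$ and $\mathcal O=\mathcal O(\infty)$ this is Lemmon's algorithm. For every $\mathcal O$ used below, step 3 looks only at cells within two steps of $i$, and it makes no use of $p$.

Let $\mathcal R$ be the set of ensembles reachable from $r$ within $\mathcal O$ by finitely many changes of a single prototype. Since $\mathcal O$ is open, $\mathcal R$ is open and contains every ensemble joined to $r$ by a path in $\mathcal O$. For $\mathcal O=\mathcal O(\theta)$ we write $\mathcal R(\theta)$.

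**LEMMA 2.** *Suppose $p>0$ and $W$ is bounded on $\mathcal O$. From any initial law with a density on $\mathcal R$, the ensemble converges in total variation to the* steady state

$$\pi(dx)\propto 1_{\mathcal R}(x)\,W(x)\prod_ip(x_i)\,dx. \tag{2}$$

*Proof.* If $x$ and $x^{i,y}$ are both ordered, the cells at $i$ have the same union in both, so $y$ lies in one of them. The rate of the jump from $x$ to $x^{i,y}\in\mathcal O$ is therefore $p(y)\min(1,W(x^{i,y})/W(x))/(m+1)$. This is reversible for (2).

An invariant function in $L^2(\pi)$ is almost everywhere unchanged by admissible jumps. It is therefore constant on every product of balls in $\mathcal R$, and these constants agree across jumps. So it is constant on $\mathcal R$. The spectral theorem gives convergence in $L^2(\pi)$, and approximation gives it in $L^1(\pi)$. ■

## 4. UNIFORM OBSERVATION PROCESSES

This section shows that the volume of the ordered ensembles has a finite exponential rate, and that a mild cap does not affect this rate.

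### 4.1. Counting Ordered Ensembles

**THEOREM 1.** *For every lattice topology there is a constant $K\ge1$ such that any set $Y$ of $N$ points is the set of interior prototypes of at most $K^N$ ordered ensembles. Consequently, for every measurable $u\ge0$,*

$$\int_{\mathcal O(\infty)}\prod_iu(x_i)\,dx\le\frac{K^N}{N!}\Big(\int_\Omega u\Big)^N. \tag{3}$$

*Proof.* Let $\ell$ be uniformly distributed over the labellings of $Y$ by interior vertices that give ordered ensembles, assuming there are any. Its entropy $H(\ell)$ is the logarithm of their number.

Fix a direction parallel to no hyperplane spanned by points of $Y$ and boundary prototypes. For any $\ell$, the ray from $y\in Y$ in this direction passes from cell to cell through the interiors of distinct facets $\sigma_1,\sigma_2,\dots$. None has $y$ as a vertex, and the last lies in $\partial\Omega$. In the cortex, every vertex of $\sigma_j$ is within $\sqrt m\,jh$ of $\ell(y)$.

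Give the points of $Y$ independent uniform times in $[0,1]$, and reveal their labels in that order. Call a facet *known* if each of its vertices is on the boundary or has been revealed. When the turn of $y$ comes, the revealed labels determine the known facets and their positions. They therefore determine the first known facet $\sigma_J$ on the ray from $y$, where $J=J_y$. Let $a$ be its lowest-numbered vertex.

For a suitable $c$, the weights $c(1+|r_i-r_a|/h)^{-m-1}$ sum over $i$ to at most one. Use them as a distribution for predicting $\ell(y)$. The chain rule and Gibbs' inequality, averaged over the times, give

$$H(\ell)\le\sum_{y\in Y}\big(C+(m+1)\,E\log J_y\big).$$

Now fix $\ell$, and fix the time $s$ of $y$. A facet meets at most $\Delta$ facets, itself included, where $\Delta$ depends only on the topology. Among $\sigma_1,\dots,\sigma_j$ there are thus at least $j/\Delta$ pairwise disjoint ones. These are known independently, each with probability at least $s^m$. Hence $\Pr(J>j)\le\exp(-js^m/\Delta)$ and $EJ\le2\Delta s^{-m}$. By Jensen's inequality,

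$$E\log J_y\le\int_0^1\log(2\Delta s^{-m})\,ds\le C.$$

So $H(\ell)\le CN$. Integrating over unordered sets $Y$ gives (3). ■

### 4.2. The Volume of the Capped Ensembles

Let $\beta\ge0$ and define

$$Z_n(\theta,u)=N^N\int_{\mathcal R(\theta)}W(x)\prod_iu(x_i)\,dx .$$

Since $\sum_S|S|=1$, the arithmetic–geometric mean inequality gives $W\le1$. By (3),

$$Z_n(\theta,u)\le\Big(eK\int u\Big)^N. \tag{4}$$

**LEMMA 3.** *There is a finite number $f$, depending only on the topology and on $\beta\ge0$, such that $N^{-1}\log Z_n(\theta_n,1)\to f$ whenever $\theta_n\le1$ and $n\theta_n\to\infty$.*

*Proof.* Put $f=\limsup N^{-1}\log Z_n(1,1)$. By (4), $f<\infty$. Moving each prototype of $r$ by at most $ch$ shows that $f>-\infty$. Only the lower bound on the limit remains to be proved.

Given $\eta>0$, choose an arbitrarily large $b$ with $\log Z_b(1,1)\ge N_b(f-\eta)$, where $N_b$ is the value of $N$ for $n=b$. Pack $G=\lfloor n/b\rfloor^m$ grid blocks of side $bh$ into $\Omega$. In each block place a scaled copy of an arbitrary member of the class $\mathcal R(1)$ for lattice size $b$.

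The blocks can be filled one after another by single-prototype changes. Throughout this process all cells have $d\le bh$, $w\ge h/b$ and $\kappa<b^3h$.

At most $CN/b$ interior prototypes remain. Move each of them by at most $h/b^2$. By Lemma 1, cell volumes change by factors $1+O(1/b)$, and the ensemble lies in $\mathcal R(2b^3h)$. The numbers $M|S|$ are unchanged by scaling a block, and only $o(N)$ cells lie outside the blocks. Thus, for large $n$,

$$Z_n(2b^3h,1)\ge\Big(\frac{N(bh)^m}{N_b}\Big)^{GN_b}Z_b(1,1)^G\,(cb^{-2m})^{N-GN_b}\,e^{-CN/b}.$$

Both $N(bh)^m/N_b$ and $GN_b/N$ equal $1+O(1/b)$, and eventually $\theta_n\ge2b^3h$. The lower limit is therefore at least $f-\eta-C(\log b)/b$. ■

## 5. NONUNIFORM OBSERVATION PROCESSES

The passage to general densities uses Moser's (1965) flow construction. Bi-Lipschitz maps with prescribed Jacobian were constructed by Rivière and Ye (1996). The following lemma gives the smooth approximate form needed here.

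**LEMMA 4.** *Let $q$ be a density on $\Omega$ bounded between positive constants. There are smooth densities $q_k\to q$ almost everywhere, bounded between common positive constants, with the following property. For each $k$ there is a smooth path of diffeomorphisms $\phi_t$ of $\Omega$, $0\le t\le1$, equal to the identity near $\partial\Omega$, such that $\phi_0$ is the identity and*

$$q_k(\phi_1)\det D\phi_1=1 .$$

*If $q$ is Lipschitz, then $\|D\phi_t\|$ and $\|D\phi_t^{-1}\|$ can be bounded independently of $k$.*

*Proof.* Reflect $q$ across the faces and mollify, obtaining $\tilde q_k$. Let $\chi_k$ be a smooth cutoff that vanishes near $\partial\Omega$, equals one at distance at least $1/k$ from it, and has $|\nabla\chi_k|\le Ck$. Put $g=\chi_k(\tilde q_k-c_k)$, with $c_k$ chosen so that $\int g=0$. Then $c_k\to1$, and $q_k=1+g$ has the required bounds for large $k$.

Integration in one coordinate at a time writes any smooth function of integral zero, compactly supported in an open cube, as $\operatorname{div}v$. Here $v$ is smooth and compactly supported in that cube, and its $C^1$ norm is at most $C$ times that of the function. If $\operatorname{div}v=g$, the flow $\phi_t$ of $-v/(1+tg)$ carries the uniform density to $1+tg$. This proves the first claim.

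For Lipschitz $q$ we choose $v$ more carefully. Put the origin at the centre of $\Omega$, extend $g$ by zero, and set

$$v_0(y)=-y\int_1^\infty g(sy)s^{m-1}\,ds .$$

Then $\operatorname{div}v_0=g$ away from the origin, and $v_0$ vanishes near $\partial\Omega$. We have $|\nabla g|\le C$ except in a boundary layer of width $1/k$, where $|\nabla g|\le Ck$. Each ray crosses this layer in length $O(1/k)$. So $v_0$ is bounded in $C^1$ on $\{|y|_\infty\ge1/8\}$, uniformly in $k$.

Let $\zeta$ be a fixed cutoff equal to one near $\{|y|_\infty\le1/8\}$ and supported in $\{|y|_\infty<1/4\}$. The function

$$g-\operatorname{div}((1-\zeta)v_0)=\zeta g+\nabla\zeta\cdot v_0$$

has integral zero and is uniformly bounded in $C^1$. Write it as $\operatorname{div}v_1$ as above, and take $v=(1-\zeta)v_0+v_1$. Then $|\nabla v|\le C$, so $|v|\le C\operatorname{dist}(\cdot,\partial\Omega)$ and $|v||\nabla g|\le C$. The fields $v/(1+tg)$ are therefore uniformly Lipschitz, and Gronwall's inequality finishes the proof. ■

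### 5.1. The Magnification Law

**THEOREM 2.** *Take any lattice topology, and any measurable density $p$ bounded between positive constants. Let $\beta\ge0$ and $\alpha=1/(1+\beta\tau)$. Run CS on $\mathcal O(\theta_n)$, where $\theta_n\to0$ and $n\theta_n\to\infty$. Then for every bounded measurable $g$,*

$$\frac1N\log E_\pi\,e^{N\langle g\rangle}\longrightarrow\frac1\alpha\log\int e^{\alpha g}p_\alpha . \tag{5}$$

*Hence for every $\delta>0$ there is $c>0$ such that, for large $n$,*

$$\pi\Big(\Big|\langle g\rangle-\int gp_\alpha\Big|>\delta\Big)\le e^{-cN}.$$

*In particular, the magnification exponent for $\beta=0$ is exactly one.*

*Proof.* We show that every measurable $u$ bounded between positive constants satisfies

$$\frac1N\log Z_n(\theta_n,u)\to f+\frac1\alpha\log\int u^\alpha. \tag{6}$$

Taking $u=pe^g$ and $u=p$ then gives (5), and Chernoff's bound gives the concentration. By homogeneity we may assume that $q=u^\alpha$ is a density. Let $q_k$ and $\phi_t$ be given by Lemma 4, and put $u_k=q_k^{1/\alpha}$ and $\phi=\phi_1$.

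Fix $k$, and apply $\phi_t$ to every prototype of an ensemble $x\in\mathcal R(\theta)$, with $\theta$ small. By Lemma 1(c), each cell undergoes an affine map with linear part $D\phi_t+O(\theta)$. The path $\phi_t(x)$ therefore stays in $\mathcal O(C\theta)$. The same holds for $\phi_t^{-1}$, so

$$\mathcal R(\theta/C)\subset\phi(\mathcal R(\theta))\subset\mathcal R(C\theta).$$

Group the cells and vertices by half-open grid cubes. Each group has $\tau$ cells per vertex, and its prototypes lie within $C\theta$ of one another. Also $\det D\phi=1$ at boundary prototypes. Hence

$$W(\phi(x))=W(x)\,e^{O(\theta N)}\prod_i\det D\phi(x_i)^{\beta\tau}.$$

The change of variables $x\mapsto\phi(x)$ contributes one more power of each determinant. Since $1+\beta\tau=1/\alpha$ and $u_k(\phi)(\det D\phi)^{1/\alpha}=1$, we obtain

$$e^{-o(N)}Z_n(\theta_n/C,1)\le Z_n(\theta_n,u_k)\le e^{o(N)}Z_n(C\theta_n,1).$$

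Lemma 3 now gives (6) for $u_k$.

For positive $u',u''$ and $0<s<1$, Hölder's inequality and (4) give

$$Z_n(\theta_n,u')\le Z_n(\theta_n,u'')^{1-s}\Big(eK\int u''\,(u'/u'')^{1/s}\Big)^{sN}.$$

Use this with $(u',u'')=(u,u_k)$ and with $(u',u'')=(u_k,u)$. Let $n\to\infty$, then $k\to\infty$, and then $s\to0$. As $k\to\infty$ both integrals tend to $\int u$ by bounded convergence. This proves (6) for $u$. ■

**REMARK 2.** The cap may tend to zero arbitrarily slowly. The condition $n\theta_n\to\infty$ cannot be dropped. A cap $Ah$ puts every point within $Ah$ of a prototype, so it bounds the prototype density below, whatever $p$ is.

### 5.2. Equiprobable Partitions

Theorem 2 concerns the density of prototypes. To equalize individual cells we use a stricter ordering on the cubic lattice. Let $\mathcal P(\varepsilon,R)$ consist of the ordered ensembles such that

$$\|F_S\|<R,\qquad\|F_S^{-1}\|<R,\qquad\|F_S^{-1}F_{S'}-I\|<\varepsilon$$

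for all cells $S,S'$ that share a prototype. Write $P_\alpha(S)=\int_Sp_\alpha$.

**THEOREM 3.** *Let $p$ be a positive Lipschitz density on $\Omega$. Let $\alpha>0$ and $\beta=(1/\alpha-1)/m!$. There is $R_0=R_0(p,\alpha)$ with the following property. Run CS on the cubic lattice with ordering $\mathcal P(\varepsilon_n,R)$, where $R\ge R_0$ is fixed, $\varepsilon_n\to0$ and $n\varepsilon_n\to\infty$. Then for every $\delta>0$ there is $c>0$ such that, for large $n$,*

$$\pi\Big(\sum_S\big|P_\alpha(S)-1/M\big|>\delta\Big)\le e^{-cN}.$$

*Proof.* Write $\varepsilon=\varepsilon_n$ and $\mathcal P=\mathcal P(\varepsilon,R)$. For each interior vertex let $F_i$ be the derivative on one chosen cell at $x_i$. Put

$$J_S=MP_\alpha(S),\qquad D=-\frac1M\sum_S\log J_S,\qquad U=\prod_i(\det F_i)^{-1}.$$

Here $D$ is the relative entropy of the uniform law on cells with respect to $P_\alpha$. By Pinsker's inequality, the sum in the theorem is at most $\sqrt{2D}$.

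On $\mathcal P$, all $J_S$ and $\det F_S$ lie between positive constants. For cells $S$ within cortical distance $O(h)$ of $i$, the numbers $\det F_S$ and $J_S$ equal $\det F_i$ and $p_\alpha(x_i)\det F_i$ up to factors $1+o(1)$. Since $M|S|=\det F_S$ and $1+\beta\tau=1/\alpha$, the density (2) is proportional to $U\exp(-ND/\alpha+o(N))$ on $\mathcal R$, uniformly. It therefore suffices to show, for every $\eta>0$ and all large $n$, that

$$\int_{\mathcal R\cap\{D<\eta\}}U\,dx\ \ge\ e^{-\eta N}\int_{\mathcal P}U\,dx. \tag{7}$$

Pack $G$ blocks of side $b$, in lattice units, as in Lemma 3. The *core* of a block is its set $\{3,\dots,b-3\}^m$, which has $N_c$ vertices. The other interior vertices form the *frame*, and there are $N_f\le CN/b$ of them.

Let $\mathcal K$ be the set of fields $u:\mathbb Z^m\to\mathbb R^m$ supported on one core whose affine interpolation satisfies $\|\nabla u|_S-\nabla u|_{S'}\|<1$ for all touching simplices. It is a bounded, open, symmetric convex set of dimension $mN_c$, and its members have $\|\nabla u\|\le Cb$. Any touching pair that involves a core vertex lies within that block.

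*Upper bound.* Fix positions of the frame that extend to a member of $\mathcal P$. In a given block, let $F$ be the derivative on a cell of the corner cube. It is determined by the frame. In every extension, all cells of the block have $F^{-1}F_S=I+O(b\varepsilon)$. Touching cells of the block therefore satisfy

$$\|F^{-1}(F_S-F_{S'})\|<\varepsilon':=\varepsilon(1+Cb\varepsilon).$$

These inequalities define a convex set $Q$ of core positions, and $(Q-Q)/2\subset\varepsilon'hF\mathcal K$. By the Brunn–Minkowski inequality,

$$|Q|\le(\varepsilon'h)^{mN_c}(\det F)^{N_c}|\mathcal K| .$$

The determinants cancel against the core factors of $U$, with total error $e^{o(N)}$. Each frame factor of $U$ is at most $R^m$.

It remains to bound the volume of the possible frames. Along a lattice line in the first coordinate direction, second differences of the prototypes are at most $R\varepsilon h$. No vertex with first coordinate $0$ or $1$ modulo $b$ lies in a core. So a frame prototype with first coordinate at least $2$ lies within $Cb^2\varepsilon h$ of the linear extrapolation from the preceding such pair on its line. The $O(n^{m-1})$ prototypes with first coordinate $1$ are simply bounded by $\Omega$, and $(\varepsilon h)^{-O(n^{m-1})}=e^{o(N)}$.

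By Fubini's theorem the frames have volume at most $(Cb^2\varepsilon h)^{mN_f}e^{o(N)}$. Altogether, for large $n$,

$$\int_{\mathcal P}U\,dx\le(\varepsilon h)^{mN}|\mathcal K|^G\,e^{CN(\log b)/b}. \tag{8}$$

*Lower bound.* Apply Lemma 4 to $q=p_\alpha$. Let $R_0$ be twice the uniform bound on $\|D\phi_t^{\pm1}\|$. Choose $k$ with $\int q_k\log(q_k/p_\alpha)<\eta$.

Consider the ensembles $z=r+\varepsilon hu$, where $u\in(1-2/b)\mathcal K$ on each core and $|u_i|\le c/b$ on the frame. For small $c$ they satisfy $F_S=I+O(b\varepsilon)$ and

$$\|F_S^{-1}F_{S'}-I\|\le\varepsilon(1-1/b)(1+Cb\varepsilon).$$

Apply $\phi_t$ to $z$. By Lemma 1(c), used at the shared prototype, $F_S^{-1}F_{S'}$ changes by $O(h)=o(\varepsilon)$. So for large $n$, the segment from $r$ to $z$ and the path $\phi_t(z)$ both stay in $\mathcal P$. Hence $x=\phi_1(z)\in\mathcal R$.

For these ensembles $U\,dx=e^{o(N)}dz$. Also $J_S=(1+o(1))(p_\alpha/q_k)(\phi_1(r_i))$ for $i$ a vertex of $S$, so $D\to\int q_k\log(q_k/p_\alpha)<\eta$. The ensembles $z$ fill a volume of at least $(\varepsilon h)^{mN}|\mathcal K|^Ge^{-CN(\log b)/b}$. Comparing with (8) and taking $b$ large proves (7). ■

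**COROLLARY 1.** *Under the assumptions of Theorem 3 with $\alpha=1$, so that $\beta=0$, the mutual information between an observation and its cell is $\log M-o(1)$ in probability. Every observation is within $R\sqrt m/n=O(M^{-1/m})$ of each prototype of its cell.*

*Proof.* The information is $\log M-M^{-1}\sum_SJ_S\log J_S$. Since $J_S$ is bounded, $J_S\log J_S\le C|J_S-1|$. The distance bound follows from $\|F_S\|<R$. ■

No $M$-point quantizer of a bounded density has mean error of smaller order than $M^{-1/m}$. Maximal information and distortion of optimal order are thus attained together.

### 5.3. Sample Complexity

The preceding results concern the steady state. The next theorem shows that the magnification law is reached in polynomial time if the cap is relaxed gradually.

Take any lattice topology and $\beta=0$. Choose $c_0>0$ and $A\ge1$ so that moving each prototype of $r$ by at most $c_0h$ gives an ensemble in $\mathcal O(Ah)$. Start with the prototypes independent and uniform in these balls.

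Let $L\ge1$ be an integer with $Ahe^L\le1$. Run $LN$ stages, each of duration $T=N^{m+6}$. In stage $j$ use the ordering

$$\mathcal O_j=\mathcal O(Ahe^{j/N}).$$

Stop at an independent time chosen uniformly from the whole run. The expected number of observations is at most $LN^{m+7}$.

**THEOREM 4.** *Let $p$ be smooth and positive on $\Omega$. If $g$ is smooth, compactly supported in the interior of $\Omega$, and $\int gp=0$, then the stopped ensemble satisfies*

$$E\langle g\rangle^2\le C/L,$$

*with $C$ independent of $n$ and $L$. If $L=L_n\to\infty$, for instance $L=\lfloor\frac12\log n\rfloor$, then $\langle g\rangle\to\int gp$ in probability for every bounded measurable $g$.*

*Proof.* Let $\mu=p^{\otimes N}$. Let $\rho_t$ be the density of the ensemble at time $t$ with respect to $\mu$, and put $H_t=\int\rho_t\log\rho_t\,d\mu$. In stage $j$ the chain is reversible for $\mu$ restricted to $\mathcal O_j$, so $H_t$ decreases.

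Initially $H_0\le N\log N+CN$. By (3), always $H_t\ge-\log\mu(\mathcal O(\infty))\ge N\log N-CN$. If $\Delta_j$ is the decrease of $H$ during stage $j$, then

$$\sum_j\Delta_j\le CN. \tag{9}$$

*Step 1: two consequences of a small decrease.* For $t$ in stage $j$ put $\psi=\sqrt{\rho_t}$, and define

$$\Gamma_i(x)=\int\big(\psi(x)-\psi(x^{i,y})\big)^2\,1\{x,x^{i,y}\in\mathcal O_j\}\,p(y)\,dy,\qquad\mathcal E_t=\sum_i\int\Gamma_i\,d\mu .$$

The entropy production formula and the inequality $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$ give

$$\int_{\text{stage }j}\mathcal E_t\,dt\le C\Delta_j. \tag{10}$$

Next let $\rho$ be the density at the start of the stage, which is supported in $\mathcal O_{j-1}$. Let $Q$ be the transition operator for half the time elapsed in the stage, so that $\rho_t=Q^2\rho$. Self-adjointness and Jensen's inequality give

$$\int Q\rho\log Q\rho\,d\mu=\int\rho\,Q(\log Q\rho)\,d\mu\le\int\rho\log\rho_t\,d\mu .$$

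This is a known bound on entropy production (see Alhambra & Woods, 2017). With $a\log(a/b)\ge a-b$ it yields

$$\Delta_j\ge\int\rho\log\frac{\rho}{\rho_t}\,d\mu\ge\Pr\big(x(t)\notin\mathcal O_{j-1}\big). \tag{11}$$

*Step 2: a small flow is a short chain of replacements.* As in Lemma 4, choose a smooth compactly supported field $\xi$ with $\operatorname{div}(p\xi)=gp$, and let $\phi_s$ be its flow. Put $\delta=a/N$ and $\varrho=ah^2/N$, where $a>0$ is a small constant.

Let $x\in\mathcal O_{j-1}$ and $|s|\le\delta$. The cells of $x$ have $\kappa<1$ and $w>h^2$. Apply $\phi_s$, and then move every prototype by at most $\varrho$. By Lemma 1, each cell undergoes an affine map with linear part $I+O(a/N)$. For small $a$ the result therefore lies in $\mathcal O_j$.

Divide $[0,\delta]$ into $k\le Cn^2$ equal intervals, so that no point moves more than $\varrho/2$ during one interval. In each interval advance the prototypes one at a time. This joins $x$ to $\phi_\delta(x)$ in $kN$ steps. Each intermediate ensemble is the image of $x$ under a diffeomorphism of $\Omega^N$ that distorts $\mu$ by a bounded factor.

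Let $z,z'$ be consecutive ensembles, differing in prototype $i$. Every $y$ within $\varrho/2$ of $z_i$ gives $z^{i,y}=(z')^{i,y}\in\mathcal O_j$. Averaging over such $y$,

$$(\psi(z)-\psi(z'))^2\le C\varrho^{-m}\big(\Gamma_i(z)+\Gamma_i(z')\big).$$

Each $i$ is advanced $k$ times. Since $k^2\le CN^2$ and $\varrho^{-m}\le CN^{m+2}$, the Cauchy–Schwarz inequality gives

$$\int_{\mathcal O_{j-1}}\big(\psi(\phi_\delta(x))-\psi(x)\big)^2d\mu\le Ck^2N\varrho^{-m}\mathcal E_t\le CN^{m+5}\mathcal E_t. \tag{12}$$

*Step 3: the estimate.* The Jacobian of $x\mapsto\phi_\delta(x)$ with respect to $\mu$ is

$$\mathcal J=\exp\sum_i\int_0^\delta g(\phi_s(x_i))\,ds=\exp\big(a\langle g\rangle+O(1/N)\big).$$

Changing variables gives $\int_{\mathcal O_{j-1}}\psi(\phi_\delta(x))^2\mathcal J\,d\mu\le1$. Combining this with (12) and $\int\psi^2d\mu=1$,

$$\int_{\mathcal O_{j-1}}e^{a\langle g\rangle}\rho_t\,d\mu\le1+\frac CN+C\sqrt{N^{m+5}\mathcal E_t}.$$

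The same holds with $-g$ in place of $g$. Average the two bounds, and use $\cosh u\ge1+u^2/2$ and (11). At time $t$ we obtain

$$E\langle g\rangle^2\le C\Big(\Delta_j+\frac1N+\sqrt{N^{m+5}\mathcal E_t}\Big).$$

By (9) and (10), the averages of $\Delta_j$ and $\mathcal E_t$ over the run are at most $C/L$ and $C/(LT)$. Since $L\le CN$, the first claim follows.

Finally, for bounded $u\ge0$ and $\lambda>0$, the entropy inequality and (3) give at every time

$$\lambda E\langle u\rangle\le\frac1N\Big(H_t+\log\int_{\mathcal O(\infty)}e^{\lambda N\langle u\rangle}d\mu\Big)\le C+\log\int e^{\lambda u}p .$$

Given a bounded measurable $g$, subtract its mean. Approximate it boundedly and almost everywhere by functions $g_k$ of the kind already treated. Take $u=|g-g_k|$, and let $n$, $k$ and $\lambda$ tend to infinity in that order. ■

### 5.4. Failure Without a Cap

One might expect cells to shrink by themselves as the lattice is refined. This is not always so.

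**THEOREM 5.** *There are a planar lattice topology, a smooth positive density $p$, a smooth function $g$, a constant $c>0$ and a sequence of sizes $n\to\infty$ with the following property. In the steady state of the original algorithm ($\beta=0$, $\mathcal O=\mathcal O(\infty)$), with probability tending to one,*

$$\langle g\rangle\ge\int gp+c\qquad\text{and}\qquad\frac1M\sum_Sd(S)\ge c .$$

*Proof.* Cut each unit square into four triangles by its diagonals. Call this topology the *backbone*, and call the bottom triangle of each square its *base triangle*. Insert $k$ further vertices $(\frac12,\frac j{2k+2})$, $1\le j\le k$, in the base triangle. Join each to the two bottom corners and to the vertex above it. All altitudes are then at least $c/k$, and $kn^2\le N\le(k+2)n^2$. Until $k$ is chosen in Step 3, constants do not depend on $k$.

For a triangulated convex disc, the simplexwise linear homeomorphisms that fix the boundary form a space homeomorphic to $\mathbb R^{2N}$ (Bloch, Connelly, & Henderson, 1984). So $\mathcal R=\mathcal O(\infty)$. Write

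$$V(u)=N^N\int_{\mathcal O(\infty)}\prod_iu(x_i)\,dx .$$

*Step 1: ensembles with short cells have little weight.* The backbone of an ordered ensemble is ordered. Given the backbone, the admissible positions of the $k$ inserted prototypes in a base triangle $S$ have volume $v_k|S|^k$. Integrating over the outermost of them gives

$$v_k=v_{k-1}\int_0^12(1-s)s^{k-1}ds,\qquad\text{so}\qquad v_k=\frac{2^k}{k!\,(k+1)!}.$$

Let $u$ be a density whose logarithm is $\Lambda$-Lipschitz, and let $\bar d$ be the mean diameter of the $n^2$ base triangles. We have $|S|\max_Su\le e^{\Lambda d(S)}\int_Su$. The product of the $n^2$ masses $\int_Su$ is at most $n^{-2n^2}$.

Apply (3) to the backbone, which has between $n^2$ and $2n^2$ interior vertices and a constant $K_0$. The contribution to $V(u)$ from $\{\Lambda\bar d\le1\}$ is then at most

$$\Big[(k+2)^kv_k\,e^k\,\big(eK_0(k+2)\big)^2\Big]^{n^2}\le(C_1/k)^{kn^2}\le(C_1/k)^{N/3}, \tag{13}$$

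provided $k\ge C_1$. Taking $\Lambda=0$ shows that the same bound holds for all of $V(1)$.

*Step 2: long cells can exploit a striped density.* We construct a smooth positive density $q$ with

$$V(q)\ge c_2^N \tag{14}$$

along a sequence of sizes, where $c_2>0$ does not depend on $k$.

For $0<\gamma<1/4$, identify $(-1,1)^2$ with the plane by applying $\tan(\pi\,\cdot/2)$ to both coordinates. Rotate the circle of radius $s$ through the angle $\chi(\gamma s)$, where $\chi$ is smooth, equal to $\pi/2$ on $[0,1]$ and equal to zero on $[2,\infty)$. This gives a diffeomorphism of the square. It is the identity near the boundary and a quarter turn on $[-1+\gamma,1-\gamma]^2$.

Perform this map in the lower and upper halves of $[0,1]^2$, after scaling each half to $[-1,1]^2$. Call the result $\Phi_\gamma$. By construction, $D\Phi_\gamma$, its inverse and $D^2\Phi_\gamma$ are bounded by $C\gamma^{-\lambda}$ for an absolute constant $\lambda\ge1$.

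Consider the four squares of side $(1-2\gamma)/2$ that are concentric with the quadrants of $[0,1]^2$. On each of them $\Phi_\gamma$ is affine and preserves area. It turns the square through a right angle and maps it onto a rectangle of width $1-2\gamma$ and height $(1-2\gamma)/4$, centred on the line $y_1=\frac12$.

Put $a=1/(10\lambda)$. Take $n_0$ large in terms of $k$, and define $n_j$ and $\gamma_j$ by

$$n_{j+1}=2n_j+4\lceil n_j^{1-a}\rceil,\qquad(1-2\gamma_{j+1})\,n_{j+1}=2n_j .$$

Then $\gamma_j\asymp n_j^{-a}$. Let $n=n_J$, with $J$ divisible by four. The whole cortex is the square of *level* $J$. Each square of level $j\ge1$ contains four grid squares of level $j-1$, each of side $n_{j-1}$ in lattice units, concentric with its quadrants.

We assign to each square an affine map onto an axis-parallel rectangle, starting with the identity at level $J$. The *normalized coordinates* of a rectangle are those in which it is $[0,1]^2$. For a square of level $j\ge1$, follow its affine map by $\Phi_{\gamma_j}$ in normalized coordinates. The restrictions of this composite map are the affine maps of the four subsquares. Vertices of the square that are not interior to a subsquare are placed by the composite map. Vertices in squares of level $0$ are placed by the affine maps. These prescriptions agree on the boundaries of squares, because $\Phi_\gamma$ fixes the boundary.

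A rectangle of level $j$ has area $(n_j/n)^2$. The squares of level $0$ are not rotated. Their rectangles are centred on $y_1=\frac12$ and have width $\omega_J=\prod_{j=1}^J(1-2\gamma_j)$, which tends to some $\omega>0$. Their prototypes therefore lie on the lines $y_1=\frac12+\omega_Jl/(2n_0)$, with $l$ an integer and $|l|\le n_0$.

The *level* of a cell is the least level of a square containing it. The level of an interior vertex is the least level of a square containing it in its interior. The movable vertices of a cell of level $j$ have level $j$ or $j+1$.

In normalized coordinates, a cell of level $0$ has altitudes at least $c/(kn_0)$. A cell of level $j\ge1$ comes from a triangle with diameter $O(1/n_j)$ and altitudes at least $c/(kn_j)$, moved by a map whose derivative bounds are $O(n_j^{1/10})$. By Lemma 1 it is positively oriented, with altitudes at least $n_j^{-2}$.

Now let each prototype range over a small set, described in the normalized coordinates of its own level:

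- at level $0$, a box of half-side $c_3/(kn_0)$, where $c_3\le1/50$ is a small absolute constant;
- at level $j\ge1$, a disc of radius $n_j^{-3}$.

In the coordinates of level $j-1$, such a disc has radius at most $8n_j^{-3}\le n_{j-1}^{-3}$. By Lemma 1(b), all the resulting ensembles are ordered.

Choose a smooth density $q\ge\frac12$ with $q\ge k$ within distance $2c_3/(kn_0)$ of the lines $y_1=\frac12+\omega l/(2n_0)$. This is possible because these strips have total area at most $12c_3/k$.

For large $J$, each box lies in one of the strips. It has area $4c_3^2/(kn)^2$, so its $q$-mass is at least $4c_3^2/N$. Each disc of level $j$ has $q$-mass at least $n_j^{-4}/N$, and there are at most $C\gamma_jN$ such discs. Therefore

$$V(q)\ge(4c_3^2)^N\exp\Big(-CN\sum_{j\ge1}\gamma_j\log n_j\Big).$$

The sum is at most one when $n_0$ is large. This proves (14).

*Step 3: choice of the density.* Fix $k\ge C_1$ so large that $a_0=\frac13\log(C_1/k)\le\log c_2-2$, and put $g=\log q$. The functions $N^{-1}\log V(e^{sg})$ are convex, uniformly bounded and uniformly Lipschitz in $s\in[0,1]$. Along a subsequence of the sizes in Step 2 they converge to a function $\Psi$. Put

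$$\Upsilon(s)=\Psi(s)-\log\int e^{sg}.$$

By (13) and (14), $\Upsilon(0)\le a_0$ and $\Upsilon(1)\ge a_0+2$. Since $\Upsilon$ is Lipschitz, it has a point of differentiability $s\in(0,1)$ with $\Upsilon(s)>a_0+1$ and $\Upsilon'(s)>0$.

Take $p=e^{sg}/\int e^{sg}$. By Chernoff's bound, $\langle g\rangle$ converges in probability to $\Psi'(s)=\int gp+\Upsilon'(s)$. This is the first claim.

Let $\Lambda>0$ be a Lipschitz constant of $\log p$. Since $V(p)=e^{N\Upsilon(s)+o(N)}$, (13) gives $\pi(\bar d\le1/\Lambda)\le e^{-N+o(N)}$. The diameter of a base triangle is at most the sum of the diameters of its cells, and $M=(2k+4)n^2$. This gives the second claim. ■

## 6. SUMMARY

Competitive sampling with a vanishing shape cap has magnification exponent one on every lattice topology, in every dimension, for densities on the cube that are bounded between positive constants. The reason is Theorem 1. The entropy of ordering is bounded, so it cannot keep growing as cells are allowed to deform. In the limit a smooth change of coordinates costs nothing, and only the density of the prototypes matters. The same bound limits the total entropy that training can release, which gives the polynomial sample complexity of Theorem 4.

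Lemmon also asked whether competition reduces the number of prototypes needed to control fluctuations. For averages over the ensemble it does not, by the usual fluctuation–response identity. Let $g$ be bounded and nonconstant, and let $p_s\propto pe^{sg}$ for $0\le s\le1$. Let $\epsilon^2$ be the supremum over $s$ of the steady-state mean squared error of $\langle g\rangle$ as an estimate of $\int gp_s$. For any law of the form (2), $\frac d{ds}E_s\langle g\rangle=N\operatorname{Var}_s\langle g\rangle\le N\epsilon^2$. Integrating gives

$$N\epsilon^2+2\epsilon\ge\int_0^1\operatorname{Var}_{p_s}(g)\,ds .$$

So $\epsilon^2$ is asymptotically at least the average error of $N$ independent samples. What competition adds is topographic order and, under the ordering of Theorem 3, cells of nearly equal probability.

Several questions remain open. Theorem 5 uses a specially refined lattice, and we do not know whether the uncapped algorithm obeys the law on the plain six-neighbour grid. Nor do we know whether a vanishing cap on diameters alone would suffice. Theorem 4 has only logarithmic accuracy and a large exponent, and it does not cover the cell-by-cell statement of Theorem 3. Finally, every rule studied here starts from an ordered ensemble. Ordering from a tangled start is a separate problem.
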